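\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PF}{\mathtt{PF}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\rt}{\mathbf{r}}
\newcommand{\tm}{\mathbf{t}}
\newcommand{\0}{\mathbf{0}}

\title{The Complexity of Reducing Network Models\\ for Multiobjective Discrete Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the complexity of reducing a network model while
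preserving its Pareto frontier. Bergman, Bodur, Cardonha, and Cire proved that
detecting a removable arc is NP-hard. We show that it is $\Pi_2^p$-complete,
even with one node and at most three arcs per layer. Minimizing a network with
$m$ arcs is $\Sigma_3^p$-complete, and approximating the minimum within
$m^{\alpha}$ is $\Sigma_3^p$-hard for every $\alpha<1$. If only arc removals are
allowed, the approximation problem is $\Sigma_3^p$-complete for $\alpha<1/2$ and
$\Pi_2^p$-complete for $1/2\le\alpha<1$. All hardness results hold with two
objectives.
\end{abstract}

\section{Introduction}

\textit{Multiobjective discrete optimization problems} (MODOs) ask for the
nondominated objective vectors of a finite set of solutions. In the approach of
\citet{BBCC}, these vectors are the nondominated path-weights of a layered
digraph, called a \textit{network model}. Before the Pareto frontier is
enumerated, the network is made smaller by \textit{validity-preserving
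operations} (VPOs), that is, by transformations that leave the frontier
unchanged.

We study how well this reduction can be carried out. Theorem~2 of \citet{BBCC}
states that it is NP-hard to decide whether a given set of arcs contains one
whose removal is a VPO. It gives no upper bound, and it does not say how close
an algorithm can come to a smallest network.

\textit{Contributions.} We first identify the exact complexity of the problem in
that theorem. It is $\Pi_2^p$-complete, already for two objectives and networks
with one node and at most three arcs per layer
(Theorem~\ref{thm:arc}). With one objective, or with two arcs in place of three,
it is polynomial.

Our main contribution concerns arbitrary VPOs. For a biobjective network with
$m$ arcs, the size of a smallest network with the same frontier is
$\Sigma_3^p$-hard to approximate within $m^{1-\epsilon}$, for every $\epsilon>0$
(Theorem~\ref{thm:model}). Both the class and the exponent are best possible,
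since the exact problem lies in $\Sigma_3^p$ and the input itself is within a
factor $m$ of optimal. Thus, unless the polynomial hierarchy collapses, even an
algorithm that can test every VPO for free cannot improve on the trivial
exponent.

Finally, we classify the same problem when arc removal is the only operation
allowed. Here the complexity drops from $\Sigma_3^p$ to $\Pi_2^p$ exactly at the
exponent $1/2$ (Theorem~\ref{thm:sub}).

Related work is discussed in \S\ref{sec:lit}, and \S\ref{sec:models} sets up
notation and two tools. The theorems appear in \S\ref{sec:vpo}, followed by
closing remarks in \S\ref{sec:conclusion}. The longer proofs are collected in
the appendix, \S\ref{sec:proofs}.

\section{Literature Review}\label{sec:lit}

To our knowledge, the theorem of \citet{BBCC} is the strongest hardness result
previously stated for VPOs. For the underlying multicriteria shortest path
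problem, \citet{BEMM} rule out output-polynomial enumeration unless
$\mathrm{P}=\mathrm{NP}$. \citet{LGN} study which vectors are needed to generate
the nondominated points of a Minkowski sum, which corresponds to arc removal
with one node per layer.

The closest result on the second level of the hierarchy is due to
\citet{SM73} and \citet{S76}: equivalence of integer expressions built from union
and addition is $\Pi_2^p$-complete. These expressions are series-parallel
networks, and $\Pi_2^p$-hardness of removing a prescribed arc from such a network
can be deduced from their result. Theorem~\ref{thm:arc} adds the sharp
restriction on the network and the case in which every arc is a candidate.
\citet{GJOW} give general completeness theorems for multilevel problems such as
interdiction and adjustable robust optimization; these concern exact decision
problems rather than approximation.

Minimization of representations has been studied extensively for Boolean
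formulas. It is $\Sigma_2^p$-complete under Turing reductions \citep{BU} and,
according to a recent preprint, under many-one reductions \citep{J26}.
\citet{U99} introduced dispersers as a tool for inapproximability in the
hierarchy, and \citet{MU} applied them on the third level to the VC dimension.
\citet{DU} found a square-root threshold for a $\Sigma_2^p$ problem related to
DNF minimization. Theorem~\ref{thm:sub} adapts these ideas. Its
$\Sigma_3^p$-hardness part follows the method of Umans, with the expanders of
\citet{GUV}. Its upper bound combines the sampling argument of \citet{BEHW} with
greedy covering, in the spirit of the approximation of succinct set cover by
\citet{FIKU}.

Theorem~\ref{thm:model} needs a different reduction, because the competing
network may have any shape and any real weights. We analyze it by cutting and
splicing paths, a standard technique for branching programs \citep{BRS} and for
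dynamic programs \citep{JS}. The use of forms whose large submatrices all have
high rank is taken from \citet{BRS}, and the accompanying character-sum bound is
a version of Lindsey's lemma \citep[see][]{CG}.

\section{Network Models}\label{sec:models}

Let $[n]:=\{1,\dots,n\}$ and $\B:=\{0,1\}$. Vectors are compared componentwise,
and all $K$ objectives are maximized. A \emph{network model} $\N$ is a
multi-digraph whose nodes are partitioned into two or more layers. The first
layer consists of the root $\rt$ and the last of the terminal $\tm$. Every arc
joins a layer to the next and has a weight in $\R^K$. We call the arcs leaving one
layer a \emph{stage}, and write $|\N|$ for the number of arcs.

A \emph{path} runs from $\rt$ to $\tm$, and its weight is the sum of its
arc-weights. A node on a path divides it into a \emph{prefix} and a
\emph{suffix}. The set of path-weights is $W(\N)$, and the \emph{Pareto frontier}
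$\PF(\N)$ is the set of maximal elements of $W(\N)$. A network is \emph{valid}
for a MODO if both have the same frontier; in particular, every network is valid
for the MODO whose solutions are its paths. Two networks with the same frontier
are \emph{equivalent}. We write $\N[B]$ for the restriction of $\N$ to an arc set
$B$, and $\N-a$ for the result of removing arc $a$. Input networks have integer
weights written in binary.

A \emph{chain} is a network with one node per layer. We specify it by the sets
of weights in its stages, whose Minkowski sum is its set of path-weights. The
\emph{union} of several networks is formed by padding them to a common number of
stages with single zero-weight arcs, and then identifying their roots and their
terminals. Its path-weights are those of its parts.

Our reductions build networks with many coordinates and ignore dominance. The
following lemma transfers them to two objectives. The encoding behind it is
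standard; part~(ii) shows that it does not make smaller networks possible.

\begin{lemma}[Two objectives]\label{lem:two}
Given a network $\G$ with weights in $\Z^d$, one can compute in polynomial time
a network $\widehat\G$ on the same digraph, with weights in $\Z^2$, such that:
\begin{itemize}
\item[(i)] for every arc set $B$, $\PF(\widehat\G[B])=\PF(\widehat\G)$ if and
only if $W(\G[B])=W(\G)$; and
\item[(ii)] for every $k$, some network with at most $k$ arcs is equivalent to
$\widehat\G$ if and only if some network $\G'$ with at most $k$ arcs and weights
in $\R^d$ has $W(\G')=W(\G)$.
\end{itemize}
\end{lemma}

We also use the usual translation of circuits into equations.

\begin{lemma}\label{lem:circuit}
Given a Boolean circuit $\psi(\xi,z)$, one can compute in polynomial time a
vector-valued affine map $L(\xi,y)$ with integer coefficients such that, for
Boolean $\xi$, $\psi(\xi,\cdot)$ is satisfiable if and only if $L(\xi,y)=\0$ for
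some Boolean $y$. The length of $y$ is linear in the size of $\psi$.
\end{lemma}

\begin{proof}
Rewrite the circuit with NAND gates. For bits $a,b,c$, we have
$c=\neg(a\wedge b)$ exactly when $a+b+2c-s=2$ for some bit $s$. Take one such
equation per gate and one that sets the output to $1$. The vector $y$ consists
of $z$, the gate values, and the bits $s$.
\end{proof}

\section{Validity-preserving Operations}\label{sec:vpo}

Two quantities measure how far a network can be reduced.

\begin{definition}
Let $\mu(\N)$ be the least number of arcs in a network equivalent to $\N$, with
any real weights and any number of layers. Let $\sigma(\N)$ be the least size of
an arc set $B$ with $\PF(\N[B])=\PF(\N)$.
\end{definition}

Every superset of such a set $B$ also preserves the frontier. Hence $\sigma$ is
the smallest size reachable by removing arcs one at a time, each removal being a
VPO, whereas $\mu$ is the smallest size reachable by VPOs of any kind.

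\begin{example}
Abbreviate the weight $(j,-j)$ to $j$. In the chain with stages $\{0,1\}$ and
$\{0,1,2\}$, the arc of weight $1$ in the second stage is removable, although
no parallel arc dominates it. The chain with the single stage
$\{0,\dots,2^h-1\}$ has $\sigma=2^h$. It has $\mu\le 2h$, being equivalent to the
chain with stages $\{0,2^{i-1}\}$, $i\in[h]$. \hfill$\square$
\end{example}

\begin{definition}
For $\nu\in\{\mu,\sigma\}$ and a constant $\alpha\in[0,1)$, the problem
$\mathrm{Gap}(\nu,\alpha)$ is the following. Given $\N$ and an integer $k\ge1$,
accept if $\nu(\N)\le k$, and reject if $\nu(\N)>k|\N|^\alpha$.
\end{definition}

The case $\alpha=0$ is the exact decision problem. As usual, a gap problem
belongs to a class if some language in the class separates the two cases.
Hardness refers to polynomial-time many-one reductions that produce only
instances of the two cases. All our upper bounds allow $K$ to be part of the
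input.

\begin{proposition}\label{prop:upper}
Equivalence of network models with rational weights is in $\Pi_2^p$. Deciding
$\sigma(\N)\le k$ and deciding $\mu(\N)\le k$ are in $\Sigma_3^p$.
\end{proposition}

\begin{proof}
Two networks are equivalent exactly when, for every path of either one, the
other has a path of at least the same weight. This is a $\Pi_2^p$ statement. For
$\sigma$, guess $B$ and test equivalence.

For $\mu$, we may assume $k<|\N|$, and it suffices to show that the guessed
network needs only rational weights of polynomial length. Let $\N'$ be
equivalent to $\N$ and have at most $k$ arcs. For each path $p$ of $\N'$, choose
$y_p\in\PF(\N)$ with $w(p)\le y_p$, where $w(p)$ is the weight of $p$. Now regard
the arc-weights as unknowns. Impose all the inequalities $w(p)\le y_p$, with
equality for those paths whose original weight lies in $\PF(\N)$. This system is
feasible, and each solution gives a network equivalent to $\N$. It has at most
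$kK$ unknowns, coefficients in $\B$, and integer right-hand sides of polynomial
length. A minimal face of its solution set is defined by at most $kK$
independent equations from the system, so Cramer's rule gives a solution of
polynomial length.
\end{proof}

\subsection{Arc Removal}

We begin with the problem considered by \citet{BBCC}.

\begin{theorem}[Arc removal]\label{thm:arc}
It is $\Pi_2^p$-complete to decide, for a network model $\N$ and a set
$\tilde\A$ of its arcs, whether $\PF(\N-a)=\PF(\N)$ for some $a\in\tilde\A$.
This holds even if $K=2$ and $\N$ is a chain with at most three arcs per stage,
both when $\tilde\A$ is a single arc and when it is the set of all arcs.
\end{theorem}

Neither constant can be lowered. For $K=1$, the problem reduces to longest path
computations. In a chain with at most two arcs per stage, an arc is removable
exactly when it has a parallel arc of at least the same weight. Otherwise its
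removal destroys all paths or lowers the maximum of some objective.

\subsection{Smallest Valid Networks}

We now state the main result.

\begin{theorem}[Network minimization]\label{thm:model}
For every $\alpha\in[0,1)$, $\mathrm{Gap}(\mu,\alpha)$ is $\Sigma_3^p$-complete,
even for $K=2$.
\end{theorem}

The reduction starts from a sentence $\exists x\,\forall u\,\exists z\,\varphi$.
The network must generate many copies of $h$ bits, and keeping the copies
consistent takes about $2^h$ arcs. Inconsistent copies are tolerated if they
display a candidate $x$ that passes a test against a string $u$ determined by
the path. If the sentence is true, a small network can drop the consistency
requirement and always display a correct $x$. Conversely, we show that any small
network produces inconsistent copies whose displayed candidates stay fixed while
the test strings range over all values.

The small network in the proof has as many layers as the input. The theorem
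therefore also holds if VPOs must preserve the number of layers.

\begin{corollary}
Let $\alpha<1$. Unless $\Sigma_3^p=\mathrm{P}^{\Sigma_2^p}$, no polynomial-time
algorithm transforms every biobjective network $\N$ into an equivalent one with
at most $|\N|^\alpha\mu(\N)$ arcs, even with an oracle for equivalence.
\end{corollary}

\begin{proof}
Comparing the size of the output with $k|\N|^\alpha$ would solve
$\mathrm{Gap}(\mu,\alpha)$, and the oracle is in $\Pi_2^p$.
\end{proof}

\subsection{Smallest Valid Subnetworks}

Arc removal alone behaves differently, because of the following local-to-global
property.

\begin{proposition}\label{prop:local}
Let $m=|\N|$. Suppose that for any $m+1$ paths, not necessarily distinct, some
set of at most $k$ arcs contains, for each of them, a path of at least the same
weight. Then $\sigma(\N)\le k^2$.
\end{proposition}

\begin{proof}
Say that an arc set $B$ \emph{covers} $y\in\PF(\N)$ if $y\in W(\N[B])$. By
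hypothesis, any $m+1$ frontier points are covered by a single set of at most $k$
arcs. We claim that for every nonempty $F\subseteq\PF(\N)$, some set of at most
$k$ arcs covers more than half of $F$. Otherwise, $m+1$ independent uniform
points of $F$ would be covered by a single such set with probability at most
$2^m2^{-(m+1)}<1$.

A set of at most $k$ arcs, with $k_j$ arcs in stage $j$, contains at most
$\prod_jk_j\le2^{k-1}$ paths. The claim thus gives $|\PF(\N)|<2^k$. Applying it
repeatedly to the points not yet covered, we cover the frontier in at most $k$
rounds.
\end{proof}

This places the approximation problem on the second level from the exponent
$1/2$ onward. That exponent is the exact threshold.

\begin{theorem}[Subnetwork minimization]\label{thm:sub}
$\mathrm{Gap}(\sigma,\alpha)$ is $\Sigma_3^p$-complete for $0\le\alpha<1/2$ and
$\Pi_2^p$-complete for $1/2\le\alpha<1$. Both statements hold even for $K=2$.
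\end{theorem}

\section{Conclusion}\label{sec:conclusion}

We have classified the detection of removable arcs, and the approximation of
smallest valid networks and subnetworks for every exponent $\alpha<1$. Unless
the polynomial hierarchy collapses, none of these problems can be solved in
polynomial time even with an integer programming oracle. This supports the use
of sufficient conditions, such as those of \citet{BBCC}, in place of exact tests.

Our biobjective instances have exponentially large weights. For fixed $K$ and
polynomially bounded weights, labeling algorithms compute the frontier in
polynomial time. How well $\mu$ and $\sigma$ can be approximated in that setting
is a question for future work.

\appendix

\section{Proofs}\label{sec:proofs}

We reduce from deciding the truth of sentences
\[
\Psi=\forall u\in\B^n\ \exists z\ \varphi(u,z)
\qquad\text{and}\qquad
\Phi=\exists x\in\B^n\ \forall u\in\B^n\ \exists z\ \varphi(x,u,z),
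\]
where $\varphi$ is a Boolean formula. These problems are $\Pi_2^p$-complete and
$\Sigma_3^p$-complete, respectively \citep{S76}. We may increase $n$ by adding
unused variables. For $\Phi$, we say that $u$ \emph{refutes} $x$ if
$\varphi(x,u,\cdot)$ is unsatisfiable. Thus $\Phi$ is false exactly when every
$x$ has a refutation. Hardness for one exponent implies hardness for all smaller
ones, so we take $\alpha$ to be rational in the reductions.

\subsection{Proof of Lemma \ref{lem:two}}

Let $C$ be one plus the sum of the absolute values of all entries of all
arc-weights, and let $\lambda(s):=\sum_{i\in[d]}(4C)^{i-1}s_i$. A signed sum $s$
of at most four elements of $W(\G)$ has integer entries of absolute value less
than $4C$. Considering its first nonzero entry modulo $4C$ shows that, for such
$s$,
\begin{equation}\label{eq:freiman}
\lambda(s)=0\quad\Longrightarrow\quad s=\0 .
\end{equation}
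Define $\widehat\G$ by replacing each arc-weight $s$ with
$(\lambda(s),-\lambda(s))$. No path-weight of $\widehat\G$ dominates another, and
$\lambda$ is injective on $W(\G)$. This proves (i). The same replacement applied
to $\G'$ proves the ``if'' part of (ii).

Conversely, let $\N'$ be equivalent to $\widehat\G$. Call the sum of the two
coordinates of a weight its \emph{length}. Every path-weight of $\N'$ is bounded
above by a frontier point. Hence every path has length at most zero, with
equality exactly when its weight is in the frontier. Delete all arcs and nodes
that lie on no path of length zero. Each remaining arc is tight for the
longest-path distances from $\rt$, so each remaining path $p$ has length zero. Its
weight is therefore $(\lambda(f(p)),-\lambda(f(p)))$ for a unique
$f(p)\in W(\G)$, and $f$ is onto $W(\G)$.

For prefixes $P,P'$ ending at a node and suffixes $Q,Q'$ starting there,
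\eqref{eq:freiman} gives
\begin{equation}\label{eq:exchange}
f(PQ)-f(PQ')=f(P'Q)-f(P'Q').
\end{equation}
Fix a suffix $Q_v$ at every node $v$, where $Q_\tm$ is empty. Give an arc $a$ from
$v$ to $v'$ the new weight $f(PaQ_{v'})-f(PQ_v)$, where $P$ is a prefix ending at
$v$. By \eqref{eq:exchange}, the choice of $P$ does not matter. Along any path
$p$, the new weights thus telescope to $f(p)-f(Q_\rt)$. Adding $f(Q_\rt)$ to every
arc of the first stage yields the required network $\G'$. \qed

\subsection{Proof of Theorem \ref{thm:arc}}

Membership follows from Proposition~\ref{prop:upper}, since $\Pi_2^p$ is closed
under disjunctions of polynomially many instances.

For hardness, take $\Psi$ with $n\ge2$ and apply Lemma~\ref{lem:circuit}. This
gives equations in $q$ Boolean unknowns, of which the first $n$ represent $u$. Add
$q$ further unknowns and an equation stating that all $2q$ unknowns sum to $q$.
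We obtain an integer system $My=b$ such that $\varphi(u,\cdot)$ is satisfiable
exactly when the system has a solution $y\in\B^{2q}$ with $(y_1,\dots,y_n)=u$. We
call the coordinate of the added equation the \emph{counter}.

Let $M_j$ be the $j$-th column of $M$. Let $e_j$ be the $j$-th unit vector of
$\Z^n$ for $j\le n$, and let $e_j=\0$ for $j>n$. Put $v_j:=(2e_j,M_j)$ and
$\tau:=(\mathbf{1},b)$. The chain $\G$ has the stages
\[
\{\0,(e_i,\0)\}\ \ (i\in[n]),\qquad
\{\0,\,v_j,\,v_j+\tau\}\ \ (j\in[2q]),\qquad
\{-\tau,\,\0,\,\tau\}.
\]
Let $a^*$ be the zero arc of the last stage.

No other arc can be removed without changing $W(\G)$. Indeed, $v_j$ is nonzero
and has a zero among its first $n$ entries, so $v_j$ and $\tau$ are linearly
independent. Every arc other than $a^*$ is therefore the unique maximizer of
some linear function within its stage. Its removal lowers the maximum of that
function over all paths.

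Let $Z$ be the Minkowski sum of all stages but the last. Then $W(\G-a^*)=W(\G)$
if and only if every $s\in Z$ satisfies
\begin{equation}\label{eq:shift}
s+\tau\in Z\quad\text{or}\quad s-\tau\in Z.
\end{equation}
If a representation of $s$ uses $v_j$ or $v_j+\tau$, exchanging these two arcs
proves \eqref{eq:shift}. It remains to consider $s=(u,\0)$ with $u\in\B^n$. Here
$s-\tau\notin Z$, because its counter is negative. The counter of $s+\tau$ is $q$,
so a representation of it cannot use an arc $v_j+\tau$, whose counter is $q+1$.
Thus $s+\tau\in Z$ exactly when there are Boolean $u'$ and $y$ with
\[
My=b\qquad\text{and}\qquad u_i+1=u'_i+2y_i\quad(i\in[n]).
\]
The last equations are equivalent to $y_i=u_i$ and $u'_i=1-u_i$. Hence
\eqref{eq:shift} holds for $(u,\0)$ exactly when $\varphi(u,\cdot)$ is
satisfiable. By Lemma~\ref{lem:two}(i), $a^*$ is removable from $\widehat\G$ if
and only if $\Psi$ is true, and no other arc is ever removable. \qed

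\subsection{Proof of Theorem \ref{thm:model}}

Membership is given by Proposition~\ref{prop:upper}. For hardness we need an
explicit map that takes all its values on every large product set, however its
variables are divided between the two factors.

\begin{lemma}\label{lem:onto}
Let $q$ be a prime, $V\subseteq\F_q$, and $R>r\ge1$ integers. Define
$Q:\F_q^V\to\F_q^r$ by
\[
Q_s(\omega):=\sum_{\{g,g'\}\subseteq V,\ g\ne g'}(g+g')^{R-s}\,\omega_g\omega_{g'},
\qquad s\in[r].
\]
Let $X,Y$ partition $V$ with $|X|,|Y|\ge R$. If $A\subseteq\F_q^X$ and
$B\subseteq\F_q^Y$ satisfy $|A||B|\ge q^{|V|+3r-R}$, then $Q(A\times B)=\F_q^r$.
\end{lemma}

\begin{proof}
Fix a nonzero $\theta\in\F_q^r$. The polynomial $F(\xi)=\sum_s\theta_s\xi^{R-s}$
has degree $e$ with $R-r\le e<R\le q$. Write
$F(\xi+\eta)=\sum_{i,j=0}^ec_{ij}\xi^i\eta^j$. Then $c_{ij}=0$ for $i+j>e$, and
$c_{i,e-i}\ne0$ because $q$ does not divide $\binom ei$. So $(c_{ij})$ is
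invertible. The Vandermonde matrices $(g^i)$ with $0\le i\le e$ and rows indexed by
$X$ or by $Y$ have full column rank. Therefore
$M:=(F(g+g'))_{g\in X,\,g'\in Y}$ has rank $e+1\ge R-r$.

Let $\chi$ be a nontrivial additive character of $\F_q$, and let $H$ be the matrix
with entries $\chi(a^\top Mb)$ for $a\in\F_q^X$ and $b\in\F_q^Y$. The $(a,a')$ entry
of $HH^*$ is $q^{|Y|}$ if $(a-a')^\top M=\0$, and zero otherwise. Hence the
spectral norm of $H$ satisfies $\|H\|^2=q^{|V|-e-1}\le q^{|V|-R+r}$. Now
$\theta^\top Q(a,b)$ is the sum of $a^\top Mb$, a function of $a$, and a function
of $b$. It follows that
\[
\Big|\sum_{a\in A,\,b\in B}\chi\big(\theta^\top Q(a,b)\big)\Big|
\le\|H\|\sqrt{|A||B|}\le q^{-r}|A||B|.
\]
By Fourier inversion, each element of $\F_q^r$ has at least
$q^{-r}|A||B|\big(1-(q^r-1)q^{-r}\big)>0$ preimages in $A\times B$.
\end{proof}

\paragraph{Sites and markings.}
Take a sentence $\Phi$ and an integer $h\ge2$, to be fixed below. Put $r:=nh$ and
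$R:=3r+2h$. For each two-element set $\{i,j\}\subseteq[h]$, create $3R$
\emph{sites}, which are said to \emph{hold} $i$ and $j$. Let $V$ be the set of all
sites. Choose a prime $q$ with $|V|\le q\le2|V|$, and identify $V$ with a subset of
$\F_q$.

A \emph{marking} $c$ assigns a bit $c_{g,i}$ to each site $g$ and each of the two
indices $i$ that it holds. For every $i\in[h]$, fix a site $g_i$ holding $i$ and
define the linear function
\[
f_i(c):=\sum_{g\text{ holds }i}(c_{g,i}-c_{g_i,i}).
\]
Its values are the integers in $[-T,T]$, where $T:=3R(h-1)-1$. No two terms of the
sum have opposite signs, so $f_i(c)=0$ exactly when all bits $c_{g,i}$ agree. A
marking is \emph{consistent} if $f_i(c)=0$ for all $i$. The consistent markings
are the $c^\beta$ with $\beta\in\B^h$, where $c^\beta_{g,i}:=\beta_i$.

For $\omega\in\F_q^V$, replace each nonzero entry of $Q(\omega)$ by $1$ and cut the
result into strings $u^1(\omega),\dots,u^h(\omega)\in\B^n$. By
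Lemma~\ref{lem:circuit}, there is a map $L_i(x,\omega,y)$, affine in $x$, $y$, and
the binary digits of $\omega$, such that for $x\in\B^n$,
\begin{equation}\label{eq:test}
L_i(x,\omega,y)=\0\text{ for some Boolean }y
\quad\Longleftrightarrow\quad
u^i(\omega)\text{ does not refute }x .
\end{equation}

\paragraph{Network model construction.}
Let $I:=\{(i,\gamma)\in[h]\times\Z:0<|\gamma|\le T\}$. Path-weights have the form
$(\enc(c,\omega),\Delta,\delta)$, with three parts:
\begin{itemize}
\item The vector $\enc(c,\omega)$ has a block for each site $g$, with coordinates
indexed by $\B^2\times\F_q$. This block is the unit vector that records the two
bits of $c$ at $g$ and the value $\omega_g$.
\item The \emph{display} $\Delta$ has a block $\Delta_i\in\Z^n$ for each
$i\in[h]$.
\item The \emph{check} $\delta$ has a block $\delta_{i,\gamma}$ for each
$(i,\gamma)\in I$, with as many coordinates as $L_i$.
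\end{itemize}
For $\beta\in\B^h$ and $x\in\B^n$, define
\begin{align*}
C_\beta&:=\{(\enc(c^\beta,\omega),\0,\0):\omega\in\F_q^V\},\\
E_x&:=\big\{\big(\enc(c,\omega),\,(f_1(c)x,\dots,f_h(c)x),\,\0\big):
c\text{ a marking},\ \omega\in\F_q^V\big\}.
\end{align*}
For $(i,\gamma)\in I$, let $D_{i,\gamma}$ be the set of all
$(\enc(c,\omega),\Delta,\delta)$ such that
\begin{enumerate}
\item $f_i(c)=\gamma$;
\item $\Delta_i=\gamma x$ and $\delta_{i,\gamma}=L_i(x,\omega,y)$ for some Boolean
$x$ and $y$; and
\item all other entries of $\Delta$ are integers in $[-T,T]$, and all other blocks
of $\delta$ are zero.
\end{enumerate}

Each of these sets is the set of path-weights of a network computable in time
polynomial in $|\Phi|$ and $h$. For $C_\beta$ and $E_x$, take a chain with one stage
per site; this is possible for $E_x$ because the $f_i$ are linear. For
$D_{i,\gamma}$, start with one stage per site, let the nodes record the partial
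value of $f_i$, and keep only the final value $\gamma$. Then append one stage for
each entry of $x$, of $y$, and of the other display blocks. Each arc carries the
contribution of its choice to $L_i$, and a last arc carries the constant term.

Pad all these networks to a common number of stages. Let $P$ be a polynomial in
$|\Phi|$ and $h$ that bounds both $|I|+1$ and the number of arcs in each of them.
Let $\G$ be the union of the networks for all $C_\beta$ and all $D_{i,\gamma}$, so
that
\[
S:=W(\G)=\bigcup_{\beta\in\B^h}C_\beta\ \cup\bigcup_{(i,\gamma)\in I}D_{i,\gamma},
\qquad |\G|\le(2^h+P)P\le2^hP^2.
\]
Choose the least $h\ge2$ with $2^{(1-\alpha)h}\ge4P^4$, and set $k:=P^2$. Then
$h=O(\log|\Phi|)$, so the construction takes polynomial time, and
$k|\G|^\alpha\le2^{h-2}$. The reduction outputs $(\widehat\G,k)$. By
Lemma~\ref{lem:two}(ii), it suffices to show that $S$ is generated by a network
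with at most $k$ arcs if $\Phi$ is true, and by none with at most $2^{h-2}$ arcs if
$\Phi$ is false.

\paragraph{True sentences.}
Let $x$ have no refutation. The elements of $E_x$ with a consistent marking are
precisely those of $\bigcup_\beta C_\beta$. Any other element of $E_x$ has
$\gamma:=f_i(c)\ne0$ for some $i$, and belongs to $D_{i,\gamma}$ by
\eqref{eq:test}. Hence $S=E_x\cup\bigcup_{(i,\gamma)\in I}D_{i,\gamma}$. The union
of these $|I|+1$ networks has at most $k$ arcs.

\paragraph{False sentences.}
Suppose that $\Phi$ is false and that a network $\G'$ with real weights and
$m\le2^{h-2}$ arcs has $W(\G')=S$. We may assume that all its nodes and arcs lie
on paths. Every path has a marking and a vector $\omega$, read from its weight. We
derive a contradiction in four steps.

\emph{Step 1: each node divides the sites.}
Fix a node $v$ and a site $g$. Suppose that, in block $g$, two prefixes ending at
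$v$ have weights $a\ne a'$ and two suffixes starting at $v$ have weights $b\ne b'$.
The four vectors in the identity
\[
(a+b)+(a'+b')=(a+b')+(a'+b)
\]
are unit vectors, so $a+b$ equals $a+b'$ or $a'+b$. This is impossible.

Let $J(v)$ be the set of sites $g$ for which all suffixes at $v$ have the same
weight in block $g$. By the above, for $g\notin J(v)$ all prefixes at $v$ have the
same weight in block $g$. Moreover $J(\tm)=V$, and $J(\rt)=\emptyset$ because no
site block is constant on $S$. For paths $p,p'$ through $v$, let $p*p'$ follow $p$
up to $v$ and $p'$ afterwards. Then
\begin{equation}\label{eq:splice}
p*p'\text{ has the site blocks of $p$ on $J(v)$ and those of $p'$ on }
V\setminus J(v).
\end{equation}

\emph{Step 2: many paths meet at a node that divides every index.}
Call an arc from $v'$ to $v$ \emph{long} if $|J(v)\setminus J(v')|\ge R$. For
$g\in J(v)\setminus J(v')$, block $g$ is constant on the prefixes at $v'$ and on the
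suffixes at $v$. So all paths through a given long arc agree on at least $R$
entries of $\omega$.

For each pair $(\beta,\omega)\in\B^h\times\F_q^V$, select a path of weight
$(\enc(c^\beta,\omega),\0,\0)$. The fraction of pairs whose path has a long arc is
at most $mq^{-R}\le1/2$.

Call $v$ \emph{central} if, for every $i\in[h]$, both $J(v)$ and $V\setminus J(v)$
contain at least $R$ sites holding $i$. Every path without long arcs has a central
node. To see this, let $v$ be its first node for which $J(v)$ contains at least $R$
sites holding $i$, for every $i$. This node exists and is not the root. The
condition fails at the preceding node for some index $j$, so $J(v)$ contains fewer
than $2R$ sites holding $j$. For each $i\ne j$, more than $R$ of the $3R$ sites
holding both $i$ and $j$ therefore lie outside $J(v)$. As $h\ge2$, the node $v$ is
central.

There are at most $m$ nodes other than the root. Hence some central node $v$ lies
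on the selected paths of at least a $1/(2m)$ fraction of the pairs. Fix this node,
and put $X:=J(v)$ and $Y:=V\setminus X$. A \emph{$\beta$-path} is any path through
$v$ with marking $c^\beta$. Let $\Omega_\beta$ be the set of vectors $\omega$ of the
$\beta$-paths. Then
\[
\sum_{\beta\in\B^h}\frac{|\Omega_\beta|}{q^{|V|}}\ \ge\ \frac{2^h}{2m}\ \ge\ 2.
\]
Each of the $2^h$ terms is at most $1$, so two of them are at least $2^{-h}$. Fix
their indices $\beta\ne\beta'$. Let $A$ be the projection of $\Omega_\beta$ to $X$,
and $B$ that of $\Omega_{\beta'}$ to $Y$. Then
$|A||B|\ge4^{-h}q^{|V|}\ge q^{|V|+3r-R}$, and Lemma~\ref{lem:onto} gives
\begin{equation}\label{eq:onto}
Q(A\times B)=\F_q^r.
\end{equation}

\emph{Step 3: the spliced paths have a fixed display.}
No element of a set $D_{i,\gamma}$ has a consistent marking. Every $\beta$-path
therefore has zero display and zero check. By \eqref{eq:splice}, splicing two
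$\beta$-paths at $v$ gives a $\beta$-path. Thus the prefix display of any
$\beta$-path cancels the suffix display of any other. It follows that all
$\beta$-paths have the same prefix display $\Delta^\beta$ and the same suffix display
$-\Delta^\beta$. The same holds for $\beta'$.

Consequently, for every $\beta$-path $p$ and every $\beta'$-path $p'$, the path
$p*p'$ has display $\Delta^*:=\Delta^\beta-\Delta^{\beta'}$. Its marking $c^*$ equals
$c^\beta$ on $X$ and $c^{\beta'}$ on $Y$. Neither $\Delta^*$ nor $c^*$ depends on $p$
or $p'$. The marking $c^*$ is inconsistent, because an index at which $\beta$ and
$\beta'$ differ is held both in $X$ and in $Y$.

\emph{Step 4: refuting the display.}
For each $i$ such that $f_i(c^*)\ne0$ and $\Delta^*_i/f_i(c^*)\in\B^n$, choose a
refutation $\bar u^i$ of this Boolean vector. This is possible because $\Phi$ is
false. For the other $i$, put $\bar u^i:=\0$. By \eqref{eq:onto}, some
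$\omega\in A\times B$ has $u^i(\omega)=\bar u^i$ for all $i$. By
\eqref{eq:splice}, there are a $\beta$-path $p$ and a $\beta'$-path $p'$ such that
$p*p'$ has weight $(\enc(c^*,\omega),\Delta^*,\delta)$ for some $\delta$.

Consider the opposite splice $p'*p$, with marking $c^\circ$. The two splices
together use the same arcs as $p$ and $p'$, so $p'*p$ has check $-\delta$. Also
$c^*+c^\circ=c^\beta+c^{\beta'}$, and hence $f_i(c^\circ)=-f_i(c^*)$ for all $i$.
Both markings are thus inconsistent, so the weights of $p*p'$ and $p'*p$ lie in
sets $D_{i,\gamma}$ and $D_{i',\gamma'}$, respectively. We have
$(i,\gamma)\ne(i',\gamma')$, since $i=i'$ implies $\gamma'=-\gamma\ne\gamma$.

Now $\delta$ vanishes outside block $(i,\gamma)$, and $-\delta$ vanishes outside
block $(i',\gamma')$. Therefore $\delta=\0$. Membership in $D_{i,\gamma}$ then
implies that $x=\Delta^*_i/f_i(c^*)$ is Boolean and that $L_i(x,\omega,y)=\0$ for
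some Boolean $y$. By \eqref{eq:test}, $\bar u^i$ does not refute $x$, contrary to
its choice. \qed

\subsection{Proof of Theorem \ref{thm:sub}}

\paragraph{Membership.}
Membership in $\Sigma_3^p$ is given by Proposition~\ref{prop:upper}. Let
$\alpha\ge1/2$ and $m=|\N|$. The hypothesis of Proposition~\ref{prop:local} is a
$\Pi_2^p$ statement, and it holds whenever $\sigma(\N)\le k$. If instead
$\sigma(\N)>km^\alpha$, then $k<\sqrt m$ because $\sigma(\N)\le m$. So
$\sigma(\N)>k^2$, and the hypothesis fails. Thus $\mathrm{Gap}(\sigma,\alpha)$ is in
$\Pi_2^p$.

In both reductions below we construct a network $\G$ and output $\widehat\G$. By
Lemma~\ref{lem:two}(i), $\sigma(\widehat\G)$ is the least size of an arc set that
preserves $W(\G)$.

\paragraph{$\Pi_2^p$-hardness for $\alpha<1$.}
Take $\Psi$, and let $L(u,y)$ be given by Lemma~\ref{lem:circuit}. Let $\G$ be the
union of two chains that generate
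\[
\{(u,\0,j):u\in\B^n,\ 0\le j<2^h\}
\quad\text{and}\quad
\{(u,L(u,y),j):u,y\text{ Boolean},\ 0\le j<2^h\}.
\]
The first chooses the integer $j$ in a single stage with $2^h$ arcs. The second
chooses it one binary digit at a time. After padding, the second chain has
$k=|\Psi|^{O(1)}+O(h)$ arcs, and $|\G|\le2^h+O(k)$. We can therefore choose
$h=O(\log|\Psi|)$ with $2^h>k|\G|^\alpha$.

If $\Psi$ is true, the second chain generates all of $W(\G)$, so
$\sigma(\widehat\G)\le k$. If $\varphi(u,\cdot)$ is unsatisfiable for some $u$, then
the $2^h$ vectors $(u,\0,j)$ are generated only by the first chain, and each needs
its own arc. So $\sigma(\widehat\G)\ge2^h$.

\paragraph{$\Sigma_3^p$-hardness for $\alpha<1/2$.}
Fix $\eta>0$ with $\alpha(2+2\eta)<1$. We use the following case of Theorem~1.3 of
\citet{GUV}. For all $n$ and $2\le t\le2^n$, there is a map
$\Gamma:\B^n\times[\kappa]\to[m]$, computable in time polynomial in $n$, with
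\[
\kappa=O\big((n\log t)^{1+1/\eta}\big),\qquad m\le\kappa^2t^{1+\eta},
\]
such that $|\Gamma(X\times[\kappa])|\ge\kappa t/2$ for every $X\subseteq\B^n$ of size
$t$. Write $\Gamma(x):=\Gamma(\{x\}\times[\kappa])$. In particular $m\ge t/2$, and a
set $H\subseteq[m]$ with $|H|<t/2$ contains $\Gamma(x)$ for fewer than $t$
strings $x$.

Take $\Phi$ and put $t:=n^c$, where $c$ is an integer constant chosen below. By
padding, assume that $\varphi$ has size $O(n)$ and that $2\le t\le2^n$. Since
$\log t\le n$, we have $\kappa\le n^{O(1)}$. Here and below, the exponents in
$n^{O(1)}$ do not depend on $c$.

For $a\in\B^m$ and $U=(u_1,\dots,u_t)\in(\B^n)^t$, consider the statement
\begin{equation}\label{eq:mask}
\text{some $x$ has $a_i=1$ for all $i\in\Gamma(x)$ and is refuted by none of }
u_1,\dots,u_t.
\end{equation}
It expresses the satisfiability of a circuit of size $(m+t)n^{O(1)}$, whose witness
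consists of $x$ and one assignment $z$ for each $u_j$. Let $L(a,U,y)$ be the
corresponding map from Lemma~\ref{lem:circuit}. Let $\G$ be the union of chains
$\G_0,\dots,\G_m$ with
\begin{align*}
W(\G_0)&=\{(a,U,L(a,U,y)):a,U,y\text{ Boolean}\},\\
W(\G_i)&=\{(a,U,\0):a,U\text{ Boolean},\ a_i=0\},\qquad i\in[m].
\end{align*}
After padding, each chain has $\ell\le(m+t)n^{O(1)}$ stages of one or two arcs.
Thus $|\G|\le2\ell(m+1)\le t^{2+2\eta}n^{O(1)}$. Set $k:=2\ell(\kappa+1)$.

Suppose that some $x$ has no refutation. Every vector $(a,U,\0)$ with Boolean $a$
and $U$ either lies in $W(\G_i)$ for some $i\in\Gamma(x)$, or satisfies
\eqref{eq:mask} and lies in $W(\G_0)$. Keeping only $\G_0$ and the $\G_i$ with
$i\in\Gamma(x)$ shows that $\sigma(\widehat\G)\le k$.

Suppose that $\Phi$ is false, and let $B$ be an arc set that preserves $W(\G)$. Let
$H$ be the set of $i\in[m]$ such that $B$ contains a path of $\G_i$. Assume that
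$|H|<t/2$. Let $a$ be the indicator vector of $H$. Choose $U$ to include a
refutation of each of the fewer than $t$ strings $x$ with $\Gamma(x)\subseteq H$.
Then \eqref{eq:mask} fails, so $(a,U,\0)$ is not in $W(\G_0)$. Nor is it in
$W(\G_i)$ for any $i\in H$. It is in $W(\G)$, however, because $H\ne[m]$. This
contradicts the choice of $B$. Hence $|H|\ge t/2$ and
$\sigma(\widehat\G)\ge\ell t/2$.

It remains to ensure that $\ell t/2>k|\G|^\alpha$, that is,
$t>4(\kappa+1)|\G|^\alpha$. The right-hand side is at most
$t^{\alpha(2+2\eta)}n^{O(1)}$. Since $\alpha(2+2\eta)<1$ and $t=n^c$, the inequality
holds for a sufficiently large constant $c$. With this $c$, the reduction runs in
polynomial time. \qed

\end{document}
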